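\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mbb{R}}
\newcommand{\lf}{\ell_{\mathrm{f}}}
\newcommand{\xb}{\bar{\mbf{x}}}
\newcommand{\eDef}{\hfill$\Box$}

\begin{document}

\title{On Explicit Depth Bounds for Deep Neural Nets:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faulwasser, Hempel and Streif used dissipativity and turnpike theory to bound
the depth at which an optimally trained residual network attains a prescribed
accuracy. This note obtains their depth bound from a single comparison of two
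weight sequences, with no auxiliary results. Their theorem is false as printed,
so we prove a corrected form. At the original depth and under the original
hypotheses, the loss is at most $L\varepsilon$, where $L$ is its Lipschitz
constant. This yields the printed estimate $L\varepsilon/\gamma$ for all loss
weights $\gamma\leq 1$, and we refute that estimate for every $\gamma>1$. The
printed estimate of the distance to the loss minimizers follows at the original
depth whenever the loss is a strictly increasing function of that distance, as
the mean squared error is. For general losses we refute it at the original
depth and prove it at a larger one.
\end{abstract}

\section{Introduction}
The layers of a residual Deep Neural Net (DNN) can be read as the time steps of
a control system whose inputs are the weights. Training then becomes an Optimal
Control Problem (OCP), and choosing the depth means choosing a horizon, see,
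e.g., \cite{EGPZ20}. Faulwasser, Hempel and Streif \cite[Thm.~4]{FHS21} turned
this observation into an explicit depth bound for networks trained with a
quadratic regularization of states and weights.\footnote{All statements about
\cite{FHS21}, including the counterexamples, concern the arXiv text of January
2021. We have not consulted the later journal version \cite{FHS24}.} Their
argument establishes strict dissipativity, deduces a turnpike property, and
then studies exits from and returns to a neighborhood of the target by a case
distinction and an induction.

Subsequent work has carried the turnpike analysis over to cross-entropy losses
\cite{PF24} and to early-exit architectures \cite{PHFF25,PHFF26}. In these
papers, and in the continuous-time study \cite{EG23}, the loss itself enters the
stage cost. In \cite{FHS21} the loss and the stage cost are merely required to
share a minimizer. We know of no other proof of the depth bound in that setting.

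The present note replaces the whole argument by one comparison. Two of its
ingredients are known. First, a bounded sum over a long horizon has a small
term; this is a standard step in turnpike theory and in predictive control,
cf.~\cite{GMTT05}. Second, zero weights hold the state in place, which is used
in \cite{FHS21} and in \cite{PHFF25}. The closest precedent is due to
Esteve-Yag\"ue and Geshkovski \cite{EG23}, who switch off an optimal control at
the time of least error in a problem without terminal cost. The step added here
is to switch off \emph{whichever of the optimal and the reference input has the
smaller regularization cost}. The regularization then drops out of the
optimality inequality, and the later behavior of the optimal trajectory need
not be analyzed.

The literal statement of \cite[Thm.~4]{FHS21} cannot be proved, because each of
its two conclusions admits a counterexample. Section~\ref{sec:prob} recalls the
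setting and that statement. Section~\ref{sec:results} proves the corrected
result, and Section~\ref{sec:example} shows that both corrections are needed.
Section~\ref{sec:conc} compares the two proofs and lists open questions.

\section{DNN Training as an Optimal Control Problem}\label{sec:prob}

\subsection{Problem Statement}
A residual network of width $d$ propagates $D$ data points according to
\[
x^i_{k+1}=x^i_k+\sigma(A_kx^i_k+b_k),\qquad x_0^i\in\R^d,\quad i=1,\dots,D,
\]
where $\sigma:\R\to\R$ acts on each component. We stack the states $x_k^i$ into
$\mbf{x}_k\in\R^{d\cdot D}$ and the entries of $(A_k,b_k)$ into
$\mbf{u}_k\in\R^{d^2+d}$, and we write $\mbf{x}_{k+1}=f(\mbf{x}_k,\mbf{u}_k)$.

\begin{assumption}[Activation function]\label{ass:sigma}
The function $\sigma$ is continuous and $\sigma(0)=0$. \eDef
\end{assumption}

Hence $f$ is continuous and $f(\mbf{x},\mbf{0})=\mbf{x}$ for all $\mbf{x}$.
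The data $\mbf{x}_0$ and the labels are fixed, and we omit the labels from the
notation. As in \cite{FHS21}, the loss $\lf:\R^{d\cdot D}\to[0,\infty)$ is
continuous and its set of minimizers is
$\mbf{X}^\star=\{\mbf{x}\,|\,\lf(\mbf{x})=0\}\neq\emptyset$. The stage cost is
\[
\ell(\mbf{x},\mbf{u})\doteq q\|\mbf{x}-\xb\|^2+r\|\mbf{u}\|^2,
\qquad \xb\in\mbf{X}^\star,\quad q,r>0,
\]
with Euclidean norms. Given a depth $N$ and a weight $\gamma>0$, training means
solving
\begin{equation}\label{eq:OCP}
\min_{\mbf{u}=(\mbf{u}_0,\dots,\mbf{u}_{N-1})}
J(\mbf{u})\doteq S(\mbf{u})+\gamma\lf(\mbf{x}_N),
\qquad
S(\mbf{u})\doteq\sum_{k=0}^{N-1}\ell(\mbf{x}_k,\mbf{u}_k),
\end{equation}
where $\mbf{x}_k$ is the trajectory generated by $\mbf{u}$ from $\mbf{x}_0$.
A minimizer exists, since $J$ is continuous and
$J(\mbf{u})\geq r\sum_k\|\mbf{u}_k\|^2$. Below, $\mbf{u}^\star$ is an arbitrary
global minimizer and $\mbf{x}^\star_k$ is its trajectory.

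\subsection{Preliminaries}
\begin{assumption}[Exponential reachability]\label{ass:reach}
For some $\beta>0$ and $\rho\in[0,1)$ there is a reference input
$\tilde{\mbf{u}}$ whose trajectory from $\mbf{x}_0$ satisfies
$\ell(\tilde{\mbf{x}}_k,\tilde{\mbf{u}}_k)\leq\beta\rho^k$ for all $k\geq0$.
\eDef
\end{assumption}

This is implied by \cite[Assumption~4]{FHS21}, which places a term
$\hat\alpha_\ell(\|(\tilde{\mbf{x}}_k-\xb,\tilde{\mbf{u}}_k)\|)$ with
$\hat\alpha_\ell\in\mcl{K}$ between the two sides. For $q=r$ and a single
initial condition the two assumptions are equivalent: take
$\hat\alpha_\ell(s)=qs^2$. Set
\[
\hat V\doteq\frac{\beta}{1-\rho},\qquad
\hat N(\varepsilon)\doteq\frac{\hat V}{q\varepsilon^2},\qquad
\mcl{N}_\varepsilon(\xb)\doteq\{\mbf{x}\,|\,\|\mbf{x}-\xb\|\leq\varepsilon\}.
\]
Suppose that $q,r>1$ and that $\lf$ has Lipschitz constant $L$ on
$\mcl{N}_\varepsilon(\xb)$.\footnote{As the ball is convex and $\lf$ is
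continuous, it makes no difference whether $L$ is a local or a global constant
on the ball, or whether the ball is open or closed.} The assertion of
\cite[Thm.~4]{FHS21} is that, for all $\gamma,\varepsilon>0$, every depth
$N\geq\hat N(\varepsilon)$ gives
\begin{subequations}
\begin{align}
\lf(\mbf{x}^\star_N)&\leq L\varepsilon/\gamma,\label{eq:claimLoss}\\
\dist(\mbf{x}^\star_N,\mbf{X}^\star)&\leq\varepsilon.\label{eq:claimDist}
\end{align}
\end{subequations}

\section{A Comparison Approach to DNN Design}\label{sec:results}

\subsection{The Depth Bound}
\begin{theorem}[Sufficient DNN depth]\label{thm:main}
Let Assumptions \ref{ass:sigma} and \ref{ass:reach} hold, let
$\gamma,\varepsilon>0$, and consider OCP \eqref{eq:OCP} with
\[
N\geq\hat N(\varepsilon)=\frac{\beta}{(1-\rho)q\varepsilon^2}.
\]
Then $\lf(\mbf{x}^\star_N)\leq\lf(\mbf{z})$ for some
$\mbf{z}\in\mcl{N}_\varepsilon(\xb)$. In particular:
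\begin{itemize}
\item[(i)] If $\lf$ has Lipschitz constant $L$ on $\mcl{N}_\varepsilon(\xb)$,
then $\lf(\mbf{x}^\star_N)\leq L\varepsilon$.
\item[(ii)] If $\lf$ is a strictly increasing function of
$\dist(\cdot,\mbf{X}^\star)$, then
$\dist(\mbf{x}^\star_N,\mbf{X}^\star)\leq\varepsilon$. \eDef
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mbf{v}$ be whichever of $\mbf{u}^\star$ and
$(\tilde{\mbf{u}}_0,\dots,\tilde{\mbf{u}}_{N-1})$ has the smaller value of $S$.
Thus $S(\mbf{v})\leq S(\mbf{u}^\star)$ and
$S(\mbf{v})\leq\sum_{k\geq0}\beta\rho^k=\hat V$. Among the states
$\mbf{x}_0,\dots,\mbf{x}_{N-1}$ generated by $\mbf{v}$, let
$\mbf{z}=\mbf{x}_m$ be closest to $\xb$, and put
\[
\mbf{w}\doteq(\mbf{v}_0,\dots,\mbf{v}_{m-1},\mbf{0},\dots,\mbf{0}).
\]
The trajectory of $\mbf{w}$ follows that of $\mbf{v}$ up to layer $m$ and then
stays at $\mbf{z}$. By the choice of $\mbf{z}$, each stage cost of $\mbf{w}$ is
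at least $q\|\mbf{z}-\xb\|^2$ and at most the corresponding stage cost of
$\mbf{v}$. Summation gives
\begin{equation}\label{eq:chain}
Nq\|\mbf{z}-\xb\|^2\leq S(\mbf{w})\leq S(\mbf{v})\leq\hat V\leq Nq\varepsilon^2,
\end{equation}
so $\mbf{z}\in\mcl{N}_\varepsilon(\xb)$. Since
$S(\mbf{w})\leq S(\mbf{u}^\star)$ while $J(\mbf{u}^\star)\leq J(\mbf{w})$, we
get $\lf(\mbf{x}^\star_N)\leq\lf(\mbf{z})$.

Finally, $\xb\in\mbf{X}^\star$. In (i) this gives
$\lf(\mbf{z})\leq L\|\mbf{z}-\xb\|\leq L\varepsilon$, and in (ii) it gives
$\dist(\mbf{x}^\star_N,\mbf{X}^\star)\leq\dist(\mbf{z},\mbf{X}^\star)
\leq\varepsilon$.
\end{proof}

Part (i) implies \eqref{eq:claimLoss} for all $\gamma\leq1$, and
Section~\ref{sec:exLoss} shows that \eqref{eq:claimLoss} fails for every other
$\gamma$. If the constant in \eqref{eq:claimLoss} is instead understood as the
Lipschitz constant of the weighted loss $\gamma\lf$, then (i) is exactly
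\eqref{eq:claimLoss} for all $\gamma>0$.

The proof needs no condition $q,r>1$. It also applies to any state penalty
$q\|\mbf{x}-\xb\|_p^s$ with $s>0$ and $1\leq p\leq\infty$. The depth is then
$\hat V/(q\varepsilon^s)$, and distances are measured in the $p$-norm.

\subsection{Empirical Risk in Classification}
Part (ii) covers the loss which \cite{FHS21} uses for classification and in its
numerical study. We thus recover the zero-risk result \cite[Prop.~7]{FHS21} at
its original depth.

\begin{corollary}[Correct classification of the training data]
Let Assumptions \ref{ass:sigma} and \ref{ass:reach} hold, let
$\lf(\mbf{x})=\frac1D\sum_{i=1}^D\|x^i-\bar x^i\|^2$, and let
$\gamma,\delta>0$. If $N>\hat N(\delta)$, then the output for each sample $i$
lies at distance less than $\delta$ from $\bar x^i$. Hence a classifier which
assigns the label of sample $i$ on this open ball has zero empirical risk.
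\eDef
\end{corollary}
\begin{proof}
Here $\mbf{X}^\star=\{\xb\}$ and $\lf(\mbf{x})=\|\mbf{x}-\xb\|^2/D$. Apply
Theorem~\ref{thm:main}(ii) with the $\varepsilon<\delta$ for which
$\hat N(\varepsilon)=N$.
\end{proof}

\subsection{Distance Bounds for General Losses}
Without the hypothesis in (ii), the depth $\hat N(\varepsilon)$ does not ensure
\eqref{eq:claimDist}, see Section~\ref{sec:exDist}. A larger depth does. As $f$
is continuous and $f(\xb,\mbf{0})=\xb$, for each $\varepsilon>0$ there is $c>0$
such that
\begin{equation}\label{eq:c}
\ell(\mbf{x},\mbf{u})\leq c\quad\Longrightarrow\quad
\|f(\mbf{x},\mbf{u})-\xb\|\leq\varepsilon.
\end{equation}

\begin{proposition}[Distance bound for Lipschitz losses]\label{prop:dist}
Let Assumptions \ref{ass:sigma} and \ref{ass:reach} hold, let
$\gamma,\varepsilon>0$, and let $\lf$ have Lipschitz constant $L$ on
$\mcl{N}_\varepsilon(\xb)$. Choose $\eta\in(0,\varepsilon]$ with
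$q\eta^2+\gamma L\eta\leq c$. Then
\[
N\geq\frac{\hat V+\gamma L\varepsilon}{q\eta^2}
\]
implies
$\dist(\mbf{x}^\star_N,\mbf{X}^\star)\leq\|\mbf{x}^\star_N-\xb\|\leq\varepsilon$.
\eDef
\end{proposition}
\begin{proof}
We have $N\geq\hat N(\varepsilon)$, so the input $\mbf{w}$ in \eqref{eq:chain}
gives
\[
S(\mbf{u}^\star)\leq J(\mbf{w})\leq\hat V+\gamma L\varepsilon\leq Nq\eta^2.
\]
Let $\mbf{x}^\star_m$ be closest to $\xb$ among
$\mbf{x}^\star_0,\dots,\mbf{x}^\star_{N-1}$. Then
$\|\mbf{x}^\star_m-\xb\|\leq\eta$. Replacing $\mbf{u}^\star_k$ by $\mbf{0}$ for
all $k\geq m$ increases no stage cost. By optimality, it therefore cannot
decrease the sum of the last stage cost and the terminal cost, i.e.,
\[
\ell(\mbf{x}^\star_{N-1},\mbf{u}^\star_{N-1})+\gamma\lf(\mbf{x}^\star_N)
\leq q\|\mbf{x}^\star_m-\xb\|^2+\gamma\lf(\mbf{x}^\star_m)
\leq q\eta^2+\gamma L\eta\leq c.
\]
Since $\lf\geq0$, the claim follows from \eqref{eq:c}.
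\end{proof}

The constant $c$ is explicit if $|\sigma(s)|\leq|s|$, as for $\tanh$ and ReLU.
In this case
$\|f(\mbf{x},\mbf{u})-\mbf{x}\|^2\leq\|\mbf{u}\|^2(D+\|\mbf{x}\|^2)$. With
\[
c=\frac{\varepsilon^2}{4}
\min\Big\{q,\ \frac{r}{D+(\|\xb\|+\varepsilon)^2}\Big\},
\]
the condition $\ell(\mbf{x},\mbf{u})\leq c$ bounds both $\|\mbf{x}-\xb\|$ and
$\|f(\mbf{x},\mbf{u})-\mbf{x}\|$ by $\varepsilon/2$, which gives \eqref{eq:c}.

\section{Examples -- Necessity of the Corrections}\label{sec:example}
Both examples have $d=1$ and $q=r=2$, and both satisfy all hypotheses of
\cite[Thm.~4]{FHS21}. The reference input reaches $\xb$ in one layer and
vanishes afterwards. Thus Assumption~\ref{ass:reach} holds with $\rho=0$ and
any $\beta\geq\ell(\mbf{x}_0,\tilde{\mbf{u}}_0)$.

\subsection{The Loss Estimate}\label{sec:exLoss}
Given $\gamma>0$ and $N\geq1$, let $D=1$, $T\doteq\sqrt{N+\gamma}$ and
\[
x_0=0,\qquad \bar x=1,\qquad \lf(x)=|x-1|,\qquad \sigma(s)=\max\{0,s-T\}.
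\]
Here $L=1$. The weights $(A_0,b_0)=(0,T+1)$ reach $\bar x$, so we may take
$\beta=2+2(T+1)^2$. Then $N=\hat N(\varepsilon_N)$ for
\[
\varepsilon_N\doteq\sqrt{\frac{1+(T+1)^2}{N}},
\]
and $\varepsilon_N\to1$ as $N\to\infty$.

The zero input has cost $J=2N+\gamma$. Any input which moves the state away
from $0$ has $b_k>T$ at the first move, so it costs more than
$2T^2=2N+2\gamma$. Therefore $x^\star_N=0$ and
\[
\lf(x^\star_N)=\dist(x^\star_N,\mbf{X}^\star)=1.
\]
For every $\gamma>1$ this contradicts \eqref{eq:claimLoss} once $N$ is large.
For instance, $\gamma=2$ and $N=7$ give
$L\varepsilon_N/\gamma=\sqrt{17/28}<1$.

The example also shows that Theorem~\ref{thm:main} is sharp for each
$\gamma>0$. Neither bound in (i) and (ii) can be multiplied by a constant less
than one, and consequently neither can $\hat N(\varepsilon)$.

\subsection{The Distance Estimate}\label{sec:exDist}
Given $N\geq1$, let $D=2$, $\sigma(s)=s$ and
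\[
a\doteq\frac{1}{4\sqrt N},\qquad \mbf{x}_0=(a,-a)^\top,\qquad \xb=\mbf{0},
\qquad \gamma\doteq\frac{4^{N+1}}{a}\geq64.
\]
Consider the empirical loss
$\lf(\mbf{x})=\frac12\big(\psi(x^1)+\psi(x^2)\big)$ with
\[
\psi(t)\doteq
\min\Big\{|t|,\ \frac{1}{4\gamma}+\max\Big\{0,\frac14-t\Big\}\Big\}.
\]
It has Lipschitz constant $L=1$ on $\R^2$, and $\mbf{X}^\star=\{\mbf{0}\}$. The
weights $(A_0,b_0)=(-1,0)$ reach $\xb$ at stage cost $4a^2+2\leq4$. We take
$\beta=4$, so that $\hat N(\varepsilon)=2/\varepsilon^2$.

The input whose only non-zero entry is $b_{N-1}=\frac12$ produces the outputs
$\frac12\pm a\geq\frac14$. Hence
\[
J(\mbf{u}^\star)\leq 4Na^2+\tfrac12+\tfrac14=1.
\]
In particular $2(A^\star_k)^2\leq1$, and so $1+A^\star_k\geq\frac14$ for all
$k$. Layer $k$ multiplies the difference of the two samples by $1+A_k^\star$.
The two outputs therefore differ by at least $2a\,4^{-N}=8/\gamma$, and one of
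them, say $t$, satisfies $|t|\geq4/\gamma$.

On the other hand, $J(\mbf{u}^\star)\leq1$ gives $\psi(t)\leq2/\gamma$. The
minimum defining $\psi(t)$ is thus attained by its second entry, and
$t\geq\frac14-\frac2\gamma>\frac15$. We conclude that
\[
\dist(\mbf{x}^\star_N,\mbf{X}^\star)>\tfrac15.
\]
For every $N\geq\hat N(\frac15)=50$ this contradicts \eqref{eq:claimDist}.
Since $N$ is arbitrary, no depth bound depending only on
$d,D,\sigma,q,r,\beta,\rho,L$ and $\varepsilon$ can ensure
\eqref{eq:claimDist}. So the dependence on $\gamma$ cannot be removed from
Proposition~\ref{prop:dist}. Moreover, the OCP depends on $\gamma$ and $\lf$
only through $\gamma\lf$. Rescaling the loss therefore gives a counterexample
to \eqref{eq:claimDist} for any prescribed $\gamma>0$.

\section{Discussion and Open Problems}\label{sec:conc}
The depth bound $\hat N(\varepsilon)$ of \cite{FHS21} follows from the chain
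\eqref{eq:chain} and one use of optimality. Storage functions, the turnpike
estimate, the analysis of exits and returns, and the induction are not needed.

The comparison also avoids three steps of the original proof which do not hold
in general. That proof bounds the optimal value by $\hat V$, which leaves out
the terminal loss of the reference trajectory; the choice of $\mbf{v}$ makes
such a bound unnecessary. Its Case~(i) uses $\gamma L\varepsilon$ as a lower
bound for the terminal cost outside $\mcl{N}_\varepsilon(\xb)$, whereas
Lipschitz continuity only provides an upper bound inside. Lastly, it infers
\eqref{eq:claimLoss} from $\mbf{x}^\star_N\in\mcl{N}_\varepsilon(\xb)$, which
only yields $L\varepsilon$.

Two questions are left open. For $|\sigma(s)|\leq|s|$ and fixed problem data,
Proposition~\ref{prop:dist} requires a depth of order $\varepsilon^{-4}$, and
we do not know whether the order $\varepsilon^{-2}$ suffices for all Lipschitz
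losses. Furthermore, the sharpness example uses an activation with a dead zone
that grows with $N$. It does not determine the best depth bound for a fixed
activation such as $\tanh$.

\end{document}
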